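# Sharp synthetic sample sizes for catalytic priors in generalized linear models

Claude

*Autonomous unpublished manuscript*

**A catalytic prior is built from $M$ random synthetic data points with total weight $\tau$, and it approaches a nonrandom population prior as $M$ grows. For a model with $p$ coefficients, the existing guarantee needs $M$ larger than order $p^3$. We show that the correct order for logistic, binomial, and linear regression is $p^2+\sigma^2p\tau$, where $\sigma^2$ is the residual variance of the synthetic responses. We prove a finite-sample upper bound valid for every $\tau$. As $p\to\infty$, we also find the total variation distance and both Kullback–Leibler divergences with their exact constants. Poisson regression behaves differently: it can require exponentially many synthetic points, and we determine the exponent for a binary design.**

catalytic priors | synthetic data | total variation | generalized linear models | sharp thresholds

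Huang, Stein, Rubin, and Kou (1) proposed stabilizing a complex model with a prior equal to the down-weighted likelihood of simulated data. Two analysts who follow this recipe with different random seeds obtain different priors. It is therefore important to know how many synthetic points make the seed irrelevant.

The convergence theorem of ref. 1 (Theorem 4 there) gives a sufficient number. For fixed $\tau$ and a Lipschitz log likelihood, its total variation bound has order $\{(p^3\log^2p+p\log^2M)/M\}^{1/2}$ (ref. 1, Remark 5.28). For linear regression, its Kullback–Leibler (KL) bound has order $(p^3\log p/M)^{1/2}$. No lower bound is given.

We replace these rates by $p/\sqrt M$ and $p^2/M$ and determine the dependence on $\tau$. Our principal result, Theorem 2, is an asymptotically exact formula for the error. It shows that the new rates are attained for every synthetic-data distribution in a broad class.

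> **Significance.** The synthetic sample size of a catalytic prior is chosen by the user. We give a formula for the size that is asymptotically necessary and sufficient for a prescribed accuracy.

## Related Results

Ref. 2 recommends $M\ge\max(400,4p)$ and $\tau=p$ in practice. Li and Huang (3, 4) study how far the posterior mode is from its population version; for the Cox model they obtain a squared distance of order $p/M$ when $M>Cp^2$. Those results concern a point estimate. For the prior as a distribution, we know of no improvement on ref. 1.

A catalytic prior is also a Gibbs measure. For bounded losses, Maurer and Pontil (5) study the KL divergence between empirical and population Gibbs measures. Zhu and Bu (6) find the exact $1/M$ term of the related mutual information for a fixed model with bounded loss; their constant is a variance analogous to our $V$. Campbell (7) proves KL bounds for weighted subsamples, including a fixed-dimensional lower bound that corresponds to order $\tau/M$. Thus the $1/M$ rate is familiar. In our problem the loss is unbounded, the reference measure is improper, and $p$, $\tau$, and $M$ vary together.

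Our proofs borrow the two-sample argument for random distributions used by Diaconis and Freedman (8), and the splitting of a vector into sparse and spread parts used by Rudelson and Vershynin (9). The Poisson result uses the truncation idea of Chatterjee and Diaconis (10), and its threshold resembles the one for random polytopes in ref. 11.

## Formulation of the Problem

**The Two Priors.** We condition on the observed data throughout. Let $Z_i=(X_i,Y_i)$, $i\le M$, be independent copies of a synthetic data point $Z=(X,Y)$. A generalized linear model with cumulant function $b$ has negative log likelihood $\rho(y,\eta)=b(\phi(\eta))-y\phi(\eta)$, where $\phi$ maps the linear predictor to the canonical parameter. The catalytic prior and its population version are

$$\pi_M(\beta)\propto\exp\Big\{-\frac{\tau}{M}\sum_{i=1}^M\rho(Y_i,X_i^\top\beta)\Big\},\qquad \pi_\infty(\beta)\propto\exp\{-\tau\,\mathbb E\rho(Y,X^\top\beta)\}.$$

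As in ref. 1, $d_{TV}=\int|\pi_M-\pi_\infty|$, which is at most 2. If $\pi_M$ is improper, we set $d_{TV}=2$ and both KL divergences to $\infty$.

**Conditions.** Let $\mathcal Y$ be the interior of the convex hull of the support of the exponential family. The first condition describes standardized independent resampling and is Condition 5.5 of ref. 1.

**Condition 1.** The first coordinate of $X\in\mathbb R^p$ is 1. The others are independent, have mean 0 and variance 1, and are bounded in absolute value by $B$.

**Condition 2.** The link is canonical, $\phi(\eta)=\eta$, and one of the following holds.

- (a) The family has bounded support with at least two points, $Y$ lies in the closure of $\mathcal Y$, and $\mathbb E(Y\mid X)$ lies in a fixed compact subset of $\mathcal Y$.
- (b) $b(\theta)=\theta^2/2$ and $Y$ is sub-Gaussian.

The dependence of $Y$ on $X$ is otherwise arbitrary. For other links we use a growth condition.

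**Condition 3.** For some $\alpha\in[1,2]$ and positive constants $c,C$, almost surely and for all $\eta$,
$$c|\eta|^\alpha-C\le\rho(Y,\eta)-\rho(Y,0)\le C(1+|\eta|^\alpha).$$

The hypotheses behind part 1 of Theorem 4 in ref. 1 imply Condition 3 with $\alpha=1$ (*SI*, section 1). Probit regression with responses in a compact subset of $(0,1)$ satisfies it with $\alpha=2$.

Constants $c,C$ depend only on the exponential family and on the constants and compact set in the stated assumptions. They never depend on $p$, $\tau$, or $M$, except in the Poisson result, where $\tau$ is fixed.

## Specification of the Synthetic Sample Size

Assume Conditions 1 and 2. Let $\beta_0$ minimize $\mathbb E\rho(Y,X^\top\beta)$, and put
$$R=Y-b'(X^\top\beta_0),\qquad \sigma^2=\mathbb ER^2,\qquad \bar\sigma=\|R\|_{\psi_2},$$
where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. When the responses are predictive means from a submodel, $R=0$.

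Let $G$ be standard normal and independent of $Z$, with distribution function $\Phi$. Define
$$(\bar\beta,\bar s)=\operatorname*{argmin}_{\beta\in\mathbb R^p,\ s>0}\big\{\tau\,\mathbb E\rho(Y,X^\top\beta+sG)-p\log s\big\},\tag{1}$$
$$V=\tau^2\,\mathbb E\operatorname{Var}\{\rho(Y,X^\top\bar\beta+\bar sG)\mid Z\}.\tag{2}$$
Eq. **1** is a convex problem. By Theorem 2 below, the sample size that gives $d_{TV}=\epsilon\in(0,2)$ is asymptotic to
$$M_\epsilon=\frac{V}{4\{\Phi^{-1}(1/2+\epsilon/4)\}^2}.\tag{3}$$

## Illustration

**Linear Regression.** Here $\bar\beta=\beta_0$ and $\bar s^2=p/\tau$, so $V=p^2/2+\sigma^2p\tau$. With predictive means, KL divergence $\epsilon$ requires $M\sim p^2/(4\epsilon)$. The guideline in ref. 1, at confidence $1-\delta$, is $4p^3\epsilon^{-2}\log(p/\delta)$.

**Logistic Regression.** Take $Y\equiv1/2$ and $\tau=o(p)$. Then $\rho=\log\{2\cosh(\eta/2)\}=|\eta|/2+O(1)$, and $\bar\beta=0$ by symmetry. Stationarity in $s$ gives $\tau\bar s\,\mathbb E|G|/2\sim p$, so $V\sim(\pi/2-1)p^2$.

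Drawing $Y$ as a fair coin flip adds $\tau^2\bar s^2/4$, which gives $V\sim(\pi-1)p^2$. In this example, sampled responses need about 3.75 times as many synthetic points as mean responses.

## Theoretical Properties

All proofs are in the *Supporting Information* (*SI*).

**Finite-Sample Convergence.**

**Theorem 1.** *Assume Condition 1. Let $N=p^2+\bar\sigma^2p\tau$ under Condition 2, or $N=(p+\tau)^2$ under Condition 3. For any $\tau>0$, $\delta\in(0,1)$, and $M\ge CN\log(3/\delta)$, with probability at least $1-\delta$ the prior $\pi_M$ is proper and*
$$d_{TV}^2\le KL(\pi_\infty,\pi_M)+KL(\pi_M,\pi_\infty)\le\frac{CN\log(3/\delta)}{M}.$$

Compared with part 1 of Theorem 4 in ref. 1, this removes a factor $p$ and the logarithms of $p$ and $1/\epsilon$ from the sample size. It also controls stronger divergences under weaker assumptions. When $R=0$, the bound does not depend on $\tau$, a property previously established only for linear regression.

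**Exact Error.**

**Theorem 2.** *Assume Conditions 1 and 2, and that $\bar\sigma^2\tau\le K(p+\sigma^2\tau)$ for a constant $K$. Then Eq. **1** has a unique solution, and*
$$c(p^2+\sigma^2p\tau)\le V\le C(p^2+\sigma^2p\tau).$$
*Let $p\to\infty$, with $\tau$, $M$, and the law of $Z$ varying in any way that keeps the constants in the assumptions fixed. Then the following limits hold in probability.*

1. *With no restriction on $M$,*
$$\frac{d_{TV}}{4\Phi\big(\tfrac12\sqrt{V/M}\big)-2}\to1.$$
2. *If $V/M$ is bounded,*
$$\frac{KL(\pi_\infty,\pi_M)}{V/(2M)}\to1,\qquad\frac{KL(\pi_M,\pi_\infty)}{V/(2M)}\to1.$$

The assumption involving $K$ holds when $R=0$ or $R$ is Gaussian. Under Condition 2(a), it also holds when $\tau=O(p)$ or when $\sigma$ is bounded below, as it is for sampled binary responses.

In particular, $d_{TV}\to0$ **if and only if** $M/(p^2+\sigma^2p\tau)\to\infty$. If this ratio tends to zero, the two priors become mutually singular. A sample size proportional to $p$ can make the prior proper, but it cannot make the prior close to its population version.

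**Poisson Regression.** Without a restriction on the growth of the loss, no polynomial sample size suffices.

**Theorem 3.** *Let $\rho(y,\eta)=e^\eta-y\eta$ and $Y\equiv\mu>0$, and let the nonconstant coordinates of $X$ be independent fair signs. Fix $\tau$ and $\mu$, and put*
$$I=\mathbb E(\xi\tanh\xi-\log\cosh\xi)>0,$$
*where $\xi$ has density proportional to $(\cosh\xi)^{-\tau\mu}$. For every $\epsilon>0$, as $p\to\infty$, $d_{TV}\to2$ in probability if $M\le e^{(I-\epsilon)p}$, and $d_{TV}\to0$ in probability if $M\ge e^{(I+\epsilon)p}$.*

For example, $\tau\mu=1$ gives $I=1-\log2$.

## Discussion

The argument in ref. 1 controls the largest error in the log likelihood over a ball. Divergences depend instead on the error at a typical parameter, and this accounts for the saved factor of $p$. We show that the typical error is asymptotically Gaussian with variance $V/M$, which leads to the exact formulas.

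Theorem 2 is restricted to canonical links and gives no rate for its limits. Our results also assume that $\tau$ is chosen independently of the synthetic sample. Two questions remain open here: how many points are needed to stabilize the posterior, and whether designs other than independent sampling can use fewer points.

---

# Supporting Information

Section 1 rescales the parameter so that all values of $\tau$ can be treated together. Section 2 proves Theorem 1. Section 3 describes a typical draw from the population prior. Section 4 proves Theorem 2, and section 5 proves Theorem 3.

## 1. Preliminaries

**A. Known Facts.** Under Condition 1, $X^\top u+sG$ has second moment $\|u\|^2+s^2$ and sub-Gaussian norm at most $C(\|u\|^2+s^2)^{1/2}$. The Paley–Zygmund inequality gives a constant $c_0>0$ with
$$\mathbf P\big\{|X^\top u+sG|\ge\tfrac12(\|u\|^2+s^2)^{1/2}\big\}\ge c_0.\tag{S1}$$
We use three published facts.

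- **(F1)** For $y$ in a compact subset of $\mathcal Y$, $b(\theta)-y\theta\ge c|\theta|-C$ (ref. 12; proof of Theorem 5.2 in ref. 1).
- **(F2)** Under Condition 1, if $M\ge Cp$, then with probability at least $1-2e^{-cM}$ we have $M^{-1}\sum_i|X_i^\top w|\ge c\|w\|$ for all $w$ (ref. 1, Theorem 5.7(c)).
- **(F3)** Let $D$ be the average of $M$ independent centered variables with subexponential norm $\|\cdot\|_{\psi_1}\le a$. Then $\|D\|_{L^k}\le Ca(\sqrt{k/M}+k/M)$ for $k\ge1$, and $\mathbb Ee^{\lambda D}\le e^{C\lambda^2a^2/M}$ for $|\lambda|a\le cM$ (Bernstein's inequality; ref. 13, chapter 2).

Theorem 5.27 of ref. 1, the precise form of part 1 of its Theorem 4, assumes that $Y$ lies in a compact subset of $\mathcal Y$ and that $|\phi(\eta)|\ge c|\eta|$. By (F1), these give the lower bound in Condition 3 with $\alpha=1$. Its Lipschitz assumption, which its proof applies to the loss as a function of the linear predictor, gives the upper bound.

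**B. Rescaling.** Write $\beta=\beta_0+rw$, with $r$ chosen below and with $\beta_0=0$ under Condition 3. The divergences are unchanged, so we regard both priors as laws of $w$. Put
$$h(Z,w)=\tau\{\rho(Y,X^\top\beta)-\rho(Y,X^\top\beta_0)\}.$$
Let $H(w)=\mathbb Eh(Z,w)$, let $H_M(w)$ be the sample average, and let $D=H_M-H$. Then $\pi_\infty\propto e^{-H}$ and $\pi_M\propto e^{-D}\pi_\infty$. Angle brackets $\langle\cdot\rangle$ denote integration against $\pi_\infty$.

**Lemma 1.** *Let $n=p$ under Condition 2 and $n=p+\tau$ under Condition 3, so that $p\le n\le\sqrt N$. One can choose $r$ so that:*

- **(P1)** $n(c_1\|w\|-C)\le H(w)\le Cn(1+\|w\|)^2$ *for a constant $c_1>0$;*
- **(P2)** $\|h(Z,w)\|_{\psi_1}\le C\sqrt N(1+\|w\|)^2$;
- **(P3)** *either $h(Z,\cdot)$ is convex and $H\ge0$, or $h(Z,w)\ge n(c|X^\top w|-C)$.*

*Proof.* Under Condition 3, take $r=(n/\tau)^{1/\alpha}$. Then $n(c|X^\top w|-C)\le h\le Cn(1+|X^\top w|^2)$, and the claims follow from Eq. **S1**.

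Under Condition 2(a), (F1) and Eq. **S1** give $\mathbb E\rho(Y,X^\top\beta)\ge c\|\beta\|-C$. This function is strictly convex and equals $b(0)$ at the origin. Hence $\beta_0$ exists, is unique, and satisfies $\|\beta_0\|\le C$. Under Condition 2(b), replacing $Y$ by $R$ translates both priors and preserves $V$, so we may take $\beta_0=0$. In both cases $\mathbb E(RX)=0$. Write $\eta_0=X^\top\beta_0$.

Let $\psi(x)=\min(x,x^2)$ in case (a) and $\psi(x)=x^2$ in case (b). Define $r$ by $\tau\psi(r)=p$, and set
$$f(\eta,t)=\{b(\eta+rt)-b(\eta)-b'(\eta)rt\}/\psi(r).$$
Then
$$h(Z,w)=pf(\eta_0,X^\top w)-\tau rR\,X^\top w,\qquad H(w)=p\,\mathbb Ef(\eta_0,X^\top w).\tag{S2}$$
The function $f$ is nonnegative and convex in $t$. Uniformly in $r$, and for each fixed $K_0$,
$$f+\|\nabla f\|\le C(1+t^2),\qquad f(\eta,t)\ge c_{K_0}\min(|t|,t^2)\quad\text{for }|\eta|\le K_0.\tag{S3}$$
In case (b) this is immediate, since $f=t^2/2$. In case (a), $b',b'',b'''$ are bounded. Therefore $f$ and $|f_\eta|$ are at most $C\psi(r|t|)/\psi(r)$, and $|f_t|\le Cr\min(1,r|t|)/\psi(r)$. Positivity and continuity of $b''$ give $f\ge c_{K_0}\psi(r|t|)/\psi(r)$ for $|\eta|\le K_0$. Eq. **S3** now follows from $\min(x,x^2)\le\psi(rx)/\psi(r)\le\max(x,x^2)$.

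Choose $K_0$ with $\mathbf P(|\eta_0|>K_0)\le c_0/4$. Eqs. **S1** and **S3** give
$$\mathbb Ef(\eta_0,X^\top m+sG)\ge c\{(\|m\|^2+s^2)^{1/2}-1\}.\tag{S4}$$
Taking $s=0$ and using the upper bound in Eq. **S3** proves (P1). Property (P3) is clear.

Finally, $\tau r=\sqrt{p\tau}$, except in case (a) with $\tau<p$, where $\tau r=p$ and $\bar\sigma\le C$. Thus
$$p+\tau r\bar\sigma\le C\sqrt N,\qquad p+\tau r\sigma\ge(p^2+\sigma^2p\tau)^{1/2}.\tag{S5}$$
Property (P2) follows from Eqs. **S2**, **S3**, and **S5**. □

## 2. Finite-Sample Bounds

The following estimate supplies both Theorem 1 and the uniform integrability needed for Theorem 2.

**Lemma 2.** *For each $T\ge1$ there are constants $\kappa=\kappa_T>0$ and $C_T$ with the following property. If $q\ge1$ and $\varepsilon=(Nq/M)^{1/2}\le\min(T,\kappa n)$, then with probability at least $1-3e^{-q}$,*
$$\langle|D|^3(1+e^{-D})\rangle\le C_T\varepsilon^3.$$

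*Proof.* **Part 1: tails of $\pi_\infty$.** Let $\omega_p$ be the volume of the unit ball. By (P1), $\mathcal Z=\int e^{-H}\ge\omega_pe^{-Cn}$. Since $n\ge p$, polar coordinates show that for each $a>0$ and all $x$ above a constant depending on $a$,
$$\mathcal Z^{-1}\int_{\|w\|>x}(1+\|w\|)^6e^{-an\|w\|}dw\le e^{Cn}p\int_x^\infty y^{p-1}(1+y)^6e^{-any}dy\le e^{-anx/2}.\tag{S6}$$
Together with (P1), this gives a constant $S_1$ such that
$$\langle(1+\|w\|)^6\rangle\le C,\qquad\pi_\infty(\|w\|>S_1)\le e^{-2n}.\tag{S7}$$
Let $S=\max(S_0,\varepsilon^{-1/2})$, where $S_0\ge S_1$ is a large constant that does not depend on $T$ or $\kappa$. We choose $\kappa$ last. The assumptions imply
$$\varepsilon(1+S)^2\le C_T,\qquad nS\ge\kappa^{-1/2},\qquad M\ge nq/(T\kappa).$$

**Part 2: moments.** By (P2) and (F3), $\|D(w)\|_{L^{6q}}\le C\varepsilon(1+\|w\|)^2$. For $\|w\|\le S$ and small $\kappa$, we may use (F3) with $\lambda=\pm4q$, because $q\sqrt N(1+S)^2/M\le C_T\varepsilon/n\le C_T\kappa$. This gives
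$$\|e^{2|D(w)|}\|_{L^{2q}}\le2\exp\{C\varepsilon^2(1+S)^4\}\le C_T.$$
By Hölder's and Minkowski's inequalities and Eq. **S7**, both integrals below have $L^q$ norm at most $C_T\varepsilon^3$. Markov's inequality then shows that, with probability at least $1-2e^{-q}$,
$$\langle|D|^3\rangle\le C_T\varepsilon^3,\qquad\langle|D|^3e^{2|D|}\mathbf 1_{\|w\|\le S}\rangle\le C_T\varepsilon^3.\tag{S8}$$
We work on this event. On it, $\langle e^{-2D}\mathbf 1_{\|w\|\le S}\rangle\le C_T$.

**Part 3: growth of $H_M$.** We claim that, outside a further event of probability at most $e^{-q}$,
$$H_M(w)\ge cn\|w\|\qquad\text{for all }\|w\|\ge S.\tag{S9}$$
In the second case of (P3), this follows from (F2).

In the convex case, Eqs. **S7** and **S8** show that $\mathcal A=\{\|w\|\le S_1,\ |D|\le C_T\}$ has $\pi_\infty$-mass at least $1/2$, for a suitable $C_T$. Since $H\ge0$, its volume is at least $\mathcal Z/2$.

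Suppose that $H_M(w^*)<c_1nS/4$ at some point with $\|w^*\|=S$. The set $\mathcal A'=(\mathcal A+w^*)/2$ lies in the shell $(S-S_1)/2\le\|w\|\le S$. On $\mathcal A'$, convexity and (P1) give
$$2H_M\le c_1nS/4+Cn+C_T,\qquad H\ge c_1nS/2-Cn.$$
For $S_0$ large enough, it follows that
$$\langle e^{-2D}\mathbf 1_{\|w\|\le S}\rangle\ge\mathcal Z^{-1}\int_{\mathcal A'}e^{H-2H_M}\ge2^{-p-1}e^{c_1nS/4-Cn-C_T}\ge e^{c_1nS/8-C_T}.$$
Because $nS\ge\kappa^{-1/2}$, this contradicts Part 2 when $\kappa$ is small. So Eq. **S9** holds on the sphere of radius $S$. Convexity and $H_M(0)=0$ extend it outward.

**Part 4: the remaining integral.** Where $D\ge0$, we have $|D|^3e^{-D}\le|D|^3$. Where $D<0$ and $\|w\|>S$, Eq. **S9** gives $|D|\le H\le Cn(1+\|w\|)^2$. By Eqs. **S6** and **S9**, this second region contributes at most
$$Cn^3e^{-cnS/2}\le Cn^3(nS)^{-6}\le C\varepsilon^3$$
to $\langle|D|^3e^{-D}\rangle$. Adding the bounds in Eq. **S8** completes the proof. □

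*Proof of Theorem 1.* Apply Lemma 2 with $T=1$ and $q=\log(3/\delta)$. Then $\zeta=\langle e^{-D}\rangle\le e+C\varepsilon^3$, so $\pi_M$ is proper. Hölder's inequality gives $\langle|D|^k(1+e^{-D})\rangle\le C\varepsilon^k$ for $k=1,2$. Jensen's inequality gives $\zeta\ge e^{-\langle D\rangle}\ge c$. We have
$$KL(\pi_\infty,\pi_M)=\langle D\rangle+\log\zeta,\qquad KL(\pi_M,\pi_\infty)=-\langle De^{-D}\rangle/\zeta-\log\zeta.\tag{S10}$$
Their sum is $\zeta^{-1}\{\langle D(1-e^{-D})\rangle+(\zeta-1)\langle D\rangle\}$. Since $|1-e^{-D}|\le|D|(1+e^{-D})$, this is at most $C\varepsilon^2$. Pinsker's inequality, applied in both directions, gives the bound on $d_{TV}$. □

**Remark 1.** Part 2 of Theorem 4 in ref. 1 also covers some $M<p^2$. In that linear case, with $R=0$, the two KL divergences sum to $\frac12\sum_j\lambda_j^2/(1+\lambda_j)$, where the $\lambda_j$ are the eigenvalues of $M^{-1}\sum_iX_iX_i^\top-I_p$. For $M\ge C(p+q)$, the standard covariance bound (ref. 13, Theorem 4.6.1) gives $\max_j\lambda_j^2\le C(p+q)/M$ with probability at least $1-2e^{-q}$. The sum is then at most $Cp(p+q)/M$, so the improvement extends to that range.

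## 3. A Typical Draw from the Population Prior

Sections 3 and 4 use the assumptions of Theorem 2, under which $N\le C(p^2+\sigma^2p\tau)$.

**A. The Variational Problem.** Since $\mathbb E(RX)=0$, the objective in Eq. **1** at $(\beta_0+rm,rs)$ equals a constant plus $pF(m,s)$, where
$$F(m,s)=\mathbb Ef(\eta_0,X^\top m+sG)-\log s.$$

**Lemma 3.** *The function $F$ has a unique minimizer $(m_*,s_*)$, with $\|m_*\|\le C$ and $c\le s_*\le C$. The minimum $F_*$ satisfies $|F_*|\le C$, and*
$$F(m,s)\ge F_*+c\min\{1,\|m-m_*\|^2+(s-s_*)^2\}.$$
*Moreover, $cN\le V\le CN$.*

*Proof.* We have $F(0,1)\le C$. By $f\ge0$ and Eq. **S4**, the set $\{F\le F(0,1)+1\}$ lies in a region $\|m\|\le C$, $c\le s\le C$. For the claims about $F$, it suffices to bound its Hessian below on this region.

For $|\eta|,|x|\le K_0$, the density of $x+sG$ is bounded below on $[-1,1]$. Convexity and Eq. **S3** give
$$\mathbb E\big[f_{tt}(\eta,x+sG)\mathbf 1_{|x+sG|\le1}\big]\ge c\{f_t(\eta,1)-f_t(\eta,-1)\}\ge c\{f(\eta,1)+f(\eta,-1)\}\ge c.\tag{S11}$$
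On the event in the indicator, $|G|$ is at most a constant $K_1$.

The second derivative of $F$ in the direction $(u,v)$ is
$$\mathbb E\big[f_{tt}(\eta_0,X^\top m+sG)(X^\top u+vG)^2\big]+v^2/s^2.$$
For $K_0$ large, the event $\{|\eta_0|\le K_0,\ |X^\top m|\le K_0,\ |X^\top u|\ge\|u\|/2\}$ has probability at least $c_0/2$. If $\|u\|\ge4K_1|v|$, Eq. **S11** therefore bounds the first term below by $c\|u\|^2$. Otherwise the second term is at least $c\|u\|^2$. In either case the sum is at least $c(\|u\|^2+v^2)$.

Next,
$$V=\mathbb E\operatorname{Var}\{pf(\eta_0,X^\top m_*+s_*G)-\tau rRs_*G\mid Z\}.$$
Eqs. **S3** and **S5** give $V\le CN$, and the triangle inequality gives $\sqrt V\ge c\tau r\sigma-Cp$.

By Gaussian integration by parts, the conditional covariance of the expression in braces with $G^2-1$ is $ps_*^2\,\mathbb E(f_{tt}\mid Z)$. By Eq. **S11**, this is at least $cp$ with probability at least $c_0/2$. The Cauchy–Schwarz inequality gives $\sqrt V\ge cp$. The two lower bounds yield $\sqrt V\ge c(p+\tau r\sigma)\ge c\sqrt N$. □

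**B. Gaussian Approximation.** From now on $p\to\infty$.

**Lemma 4.** *If $y,z\in\mathbb R^p$ have bounded norms, $\|z\|_\infty\to0$, and $y^\top z\to0$, then*
$$\mathbb Ee^{iX^\top(y+z)}-e^{-\|z\|^2/2}\,\mathbb Ee^{iX^\top y}\to0.$$

*Proof.* Assume $z\ne0$, and let $J=\{1\}\cup\{j:y_j^2>\|z\|_\infty\}$. Then $|J|\le1+C/\|z\|_\infty$, so $\|z_J\|\to0$. We may therefore set $z_J=0$ at a cost of $o(1)$.

By independence, both characteristic functions now have the same factor from the coordinates in $J$. Outside $J$, all coordinates of $y$ and $z$ tend to zero uniformly. A Taylor expansion shows that the remaining factors are $e^{-\|y_{J^c}+z\|^2/2}+o(1)$ and $e^{-\|y_{J^c}\|^2/2}+o(1)$. Finally, $y_{J^c}^\top z\to0$. □

We will use the following standard *transfer principle*. Suppose two sequences of random vectors of fixed dimension have bounded sub-Gaussian norms, and their characteristic functions differ by $o(1)$ pointwise. Then expectations under the two sequences differ by $o(1)$, uniformly over test functions that, with their gradients, are bounded by a fixed polynomial. This follows along subsequences from tightness, Lévy's theorem, the Arzelà–Ascoli theorem, and uniform integrability. For random laws it holds in probability, by passing to almost surely convergent subsequences.

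Apply Lemma 4 to linear combinations of $\beta_0$, $m$, and $v$. With Eq. **S3**, the principle gives
$$H(m+v)/p=\mathbb Ef(\eta_0,X^\top m+\|v\|G)+o(1).\tag{S12}$$
This holds uniformly over bounded $m,v$ for which $\|v\|_\infty$, $|v^\top m|$, and $|v^\top\beta_0|$ are at most $p^{-1/4}$.

**C. Concentration.**

**Lemma 5.** *Let $w\sim\pi_\infty$ and $z=w-m_*$. For any bounded deterministic sequence $y\in\mathbb R^p$, the quantities $\|z\|-s_*$, $\|z\|_\infty$, and $z^\top y$ tend to zero in probability. Consequently, $z^\top z'\to0$ in probability for an independent copy $z'$.*

*Proof.* **Part 1: the normalizing constant.** Let $v$ be uniform on the ball of radius $s_*$. With probability tending to one, $\|v\|\ge s_*-p^{-1/4}$ and the pair $(m_*,v)$ meets the requirements of Eq. **S12**. Then $H(m_*+v)=p\{F_*+\log s_*+o(1)\}$. The ball has volume $\omega_ps_*^p$, so
$$\mathcal Z\ge\omega_pe^{-pF_*-o(p)}.\tag{S13}$$

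**Part 2: a decomposition.** By Eq. **S7**, we need only consider $\|w\|\le S_1$. Start with the subspace $\mathcal L=\operatorname{span}(\beta_0,m_*,y)$. If the component of $w$ orthogonal to $\mathcal L$ has a coordinate larger than $p^{-1/4}$ in absolute value, add that coordinate axis to $\mathcal L$, and repeat.

Each step lowers $\operatorname{dist}(w,\mathcal L)^2$ by at least $p^{-1/2}$. The process thus stops within $S_1^2\sqrt p$ steps, and only $e^{o(p)}$ subspaces can arise. For the final subspace, write $w=m+v$ with $m\in\mathcal L$ and $v\perp\mathcal L$, and put $s=\|v\|$. Eq. **S12** applies to this pair.

**Part 3: atypical points.** Fix $\epsilon\in(0,1)$ and consider the set where $\|m-m_*\|+|s-s_*|>\epsilon$. Let $s_0=e^{-F_*-1}$. On this set,
$$e^{-H(w)}\le e^{-p(F_*+c\epsilon^2)+o(p)}\max(s,s_0)^{-p}.$$
For $s\ge s_0$ this follows from Eq. **S12** and Lemma 3. For $s<s_0$ it follows from $H\ge0$.

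For a fixed subspace $\mathcal L$ of dimension $k=O(\sqrt p)$, polar coordinates in $\mathcal L^\perp$ give
$$\int_{\|w\|\le S_1}\max(s,s_0)^{-p}dw\le\omega_kS_1^k\,p\,\omega_{p-k}\int_0^{S_1}\max(s,s_0)^{-k-1}ds\le\omega_pe^{o(p)}.$$
Sum over the subspaces and compare with Eq. **S13**. The set in question has $\pi_\infty$-mass at most $e^{-c\epsilon^2p+o(p)}$.

Hence $\|m-m_*\|\to0$ and $s-s_*\to0$ in probability. The first three claims follow because $z=(m-m_*)+v$, $\|v\|_\infty\le p^{-1/4}$, and $v\perp y$. Since the sequence $y$ was arbitrary, the convergence is uniform over bounded $y$. Conditioning on $z'$ gives the last claim. □

## 4. Exact Asymptotics

Put $t=(V/M)^{1/2}$.

**Lemma 6.** *If $M\to\infty$, there is a random variable $\bar D=O_P(t)$, not depending on $w$, such that the law of $(D-\bar D)/t$ under $\pi_\infty$ converges weakly to the standard normal law, in probability.*

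*Proof.* Define $\Xi=(\eta_0,X^\top m_*,\tau rR/\sqrt N)$, which has bounded sub-Gaussian norm by Eq. **S5**. With $z=w-m_*$, Eq. **S2** becomes $h(Z,w)=\sqrt N\,\Gamma(\Xi,X^\top z)$, where
$$\Gamma(\xi,x)=(p/\sqrt N)f(\xi_1,\xi_2+x)-\xi_3(\xi_2+x).$$
Both $\Gamma$ and its gradient are bounded by a fixed polynomial.

**Part 1: independence from the response.** Let $w,w'$ be independent draws from $\pi_\infty$. Write $\mathbb E_w$ for expectation over such draws and $\mathbb E_Z$ for expectation over a data point. For fixed reals $a,a'$, set
$$\chi(Z)=e^{iX^\top(az+a'z')}-e^{-(a^2+a'^2)s_*^2/2}.$$
Define $\chi'$ in the same way from a second, independent pair of draws. Lemma 5 and Lemma 4 with $y=0$ give $\mathbb E_Z(\chi\overline{\chi'})\to0$ in probability.

Let $g(Z)=e^{i\lambda^\top\Xi}$ for fixed $\lambda\in\mathbb R^3$, and let $Z'$ be an independent copy of $Z$. By Fubini's theorem, the Cauchy–Schwarz inequality, and bounded convergence,
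$$\mathbb E_w|\mathbb E_Z(g\chi)|^2=\mathbb E_{Z,Z'}\Big[g(Z)\overline{g(Z')}\;\mathbb E_w\{\chi(Z)\overline{\chi(Z')}\}\Big]\le\big\{\mathbb E_w|\mathbb E_Z(\chi\overline{\chi'})|^2\big\}^{1/2}\to0.$$
Thus, given $(w,w')$, the characteristic function of $(\Xi,X^\top z,X^\top z')$ differs by $o_P(1)$ from that of $(\Xi,s_*G,s_*G')$. Here $G,G'$ are independent standard normals, independent of $Z$.

**Part 2: covariances.** Let $\bar h(Z)=\sqrt N\,\mathbb E\{\Gamma(\Xi,s_*G)\mid Z\}$ and $\tilde h_w=h(Z,w)-\bar h(Z)$. Note that $V=N\,\mathbb E\operatorname{Var}\{\Gamma(\Xi,s_*G)\mid Z\}$. Part 1 and the transfer principle give
$$\mathbb E_Z\tilde h_w=o_P(\sqrt N),\qquad\mathbb E_Z\tilde h_w^2=V+o_P(N),\qquad\mathbb E_Z\tilde h_w\tilde h_{w'}=o_P(N).$$
Also $\mathbb E_Z|\tilde h_w|^3=O_P(N^{3/2})$, and $V\ge cN$ by Lemma 3.

**Part 3: the limit.** Put $\bar D=M^{-1}\sum_i\bar h(Z_i)-\mathbb E\bar h$. Its variance is at most $CN/M$, so $\bar D=O_P(t)$. Lyapunov's theorem, applied conditionally on $(w,w')$, shows that $(D(w)-\bar D,D(w')-\bar D)/t$ converges in law to $(G,G')$.

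For any bounded continuous $u$, the first two moments of $\langle u((D-\bar D)/t)\rangle$ therefore converge to $\mathbb Eu(G)$ and $\{\mathbb Eu(G)\}^2$. This proves the lemma. □

*Proof of Theorem 2.* Lemma 3 gives the claims about Eq. **1** and $V$. For the limits, we pass to subsequences and assume $t\to t_0\in[0,\infty]$.

If $M<p$, the unnormalized density of $\pi_M$ is constant along a direction, so $d_{TV}=2$. Also $t^2\ge cp\to\infty$, so the claim holds. We may therefore assume $M\ge p$, and Lemma 6 applies. Replace $D$ by $D-\bar D$, which does not change $\pi_M$, and again write $\zeta=\langle e^{-D}\rangle$.

**Case 1: $t_0=\infty$.** When $\pi_M$ is proper, let $\ell=e^{-D}/\zeta$. For any $x>0$,
$$1-d_{TV}/2=\langle\min(1,\ell)\rangle\le2e^{-x}+\pi_\infty(|D+\log\zeta|\le x).$$
The last term is the mass that the law of $D/t$ gives to an interval of length $2x/t\to0$. Weak convergence to a continuous law implies uniform convergence of distribution functions, so this term tends to zero in probability. Letting $x\to\infty$ gives $d_{TV}\to2$.

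In the remaining cases $t$ is bounded. For each fixed $q$, Lemma 2 then applies for large $p$, because $n=p\to\infty$. So $\pi_M$ is proper with probability tending to one. Since $\bar D=O_P(t)$, the shifted $D$ satisfies
$$\langle|D|^3(1+e^{-D})\rangle=O_P(t^3).\tag{S14}$$

**Case 2: $0<t_0<\infty$.** Eq. **S14** gives uniform integrability, in probability, of $D$, $e^{-D}$, and $De^{-D}$. By Lemma 6,
$$\langle D\rangle\to0,\qquad\zeta\to e^{t_0^2/2},\qquad\langle De^{-D}\rangle\to-t_0^2e^{t_0^2/2}.$$
Both divergences in Eq. **S10** therefore tend to $t_0^2/2$. Likewise,
$$d_{TV}=\langle|e^{-D}/\zeta-1|\rangle\to\mathbb E\big|e^{t_0G-t_0^2/2}-1\big|=4\Phi(t_0/2)-2.$$

**Case 3: $t_0=0$.** Lemma 6 and Eq. **S14** give $\langle D\rangle/t\to0$, $\langle D^2\rangle/t^2\to1$, and $\langle|D|\rangle/t\to\sqrt{2/\pi}$. Use the expansion $e^{-x}=1-x+x^2/2+O(|x|^3(1+e^{-x}))$ and its lower-order versions. They yield
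$$\log\zeta=-\langle D\rangle+t^2/2+o_P(t^2),\qquad\langle De^{-D}\rangle/\zeta=\langle D\rangle-t^2+o_P(t^2).$$
By Eq. **S10**, both divergences equal $t^2/2+o_P(t^2)$. Finally,
$$d_{TV}=\langle|D-\langle D\rangle|\rangle+O_P(t^2)=t\sqrt{2/\pi}+o_P(t),$$
and $4\Phi(t/2)-2\sim t\sqrt{2/\pi}$. □

**Remark 2.** The explicit threshold in Theorem 5.27 of ref. 1 does not show the growth in $\tau$ found here, because its Eq. 5.42 omits the factor $\tau$ multiplying the log likelihood. This does not affect Theorem 4 there, whose constant may depend on $\tau$.

## 5. Poisson Regression

*Proof of Theorem 3.* Constants here may depend on $\tau$, $\mu$, and $\epsilon$. Write $a=\tau\mu$, $X=(1,\tilde X)$, and $\beta=(\beta_1,\gamma)$. Put
$$g(\gamma)=\prod_j\cosh\gamma_j,\qquad g_M(\gamma)=M^{-1}\sum_ie^{\gamma^\top\tilde X_i},\qquad W=g_M/g.$$
We have $\pi_\infty\propto\exp\{a\beta_1-\tau e^{\beta_1}g(\gamma)\}$. So $\gamma$ has the product law $\Lambda\propto g^{-a}$, and $\tau e^{\beta_1}g(\gamma)$ is an independent Gamma$(a)$ variable. When $\pi_M$ is proper, its $\gamma$-marginal is proportional to $g_M^{-a}$, and $\tau e^{\beta_1}g_M(\gamma)$ is an independent Gamma$(a)$ variable.

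The ratio $W$ is an average of $M$ copies of $L=e^{\gamma^\top\tilde X}/g(\gamma)$. Under the tilted law $L\,d\mathbf P$, the variable $\log L$ has mean
$$J(\gamma)=\sum_j(\gamma_j\tanh\gamma_j-\log\cosh\gamma_j)$$
and variance $\sum_j\gamma_j^2\operatorname{sech}^2\gamma_j\le p$. The summands of $J$ lie in $[0,\log2]$, and $J$ is $\sqrt p$-Lipschitz.

Let $\mathcal B=\{\|\gamma\|\le p^2\}$ and $\mathcal K_k=\{\gamma\in\mathcal B:|J(\gamma)-Ip|\le k\epsilon p/4\}$ for $k=1,2$. Hoeffding's inequality and the exponential tails of the coordinates give $\Lambda(\mathcal K_1)\ge1-e^{-cp}$ for large $p$.

**Part 1: $M\le e^{(I-\epsilon)p}$.** Fix $\gamma\in\mathcal K_1$. With probability at least $1-1/p$, no copy of $L$ exceeds $Mp$. Chebyshev's inequality under the tilted law gives $\mathbb E(L\mathbf 1_{L\le Mp})\to0$, uniformly in $\gamma$. Hence $W\to0$ in probability.

The statistic $\tau e^{\beta_1}g_M(\gamma)$ therefore tends to zero under $\pi_\infty$, while it is Gamma$(a)$ under a proper $\pi_M$. Thus $d_{TV}\to2$.

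**Part 2: $M\ge e^{(I+\epsilon)p}$.** Uniformly over $\gamma\in\mathcal K_2$, the variable $L'=L\mathbf 1\{L\le Me^{-\epsilon p/4}\}$ has mean $1-o(1)$, again by Chebyshev's inequality. Both $L'$ and its second moment are at most $Me^{-\epsilon p/4}$. By Bernstein's inequality, its sample average is within $1/p$ of its mean, except with probability $2\exp(-ce^{\epsilon p/4}/p^2)$.

It follows that $W\to1$ in probability, uniformly in the choice of $\gamma\in\mathcal K_2$. The function $\log W$ is $2\sqrt p$-Lipschitz. A union bound over a net of size $e^{O(p\log p)}$ therefore gives $W\ge1/4$ on all of $\mathcal K_2$, with probability tending to one.

The measure $\nu=W^{-a}\Lambda$ has a log-concave density, proportional to $g_M^{-a}$. The preceding bounds imply
$$\int_{\mathcal K_2}|W^{-a}-1|\,d\Lambda\to0\ \text{ in probability},\qquad\mathbf P\{\nu(\mathcal K_2\setminus\mathcal K_1)\le4^ae^{-cp}\}\to1.$$

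We now use the isoperimetric inequality of ref. 14. If a convex body of diameter $\Delta$ is partitioned into measurable sets $A_1,A_2,A_3$, and $\nu$ has a log-concave density, then
$$\nu(A_3)\ge\frac{2\operatorname{dist}(A_1,A_2)}{\Delta}\min\{\nu(A_1),\nu(A_2)\}.$$
Apply it to $\mathcal B$ with $A_1=\mathcal K_1$ and $A_2=\mathcal B\setminus\mathcal K_2$, which are at distance at least $\epsilon\sqrt p/4$. Since $\nu(\mathcal K_1)\to1$, we obtain $\nu(\mathcal B\setminus\mathcal K_2)\to0$ in probability.

It remains to bound the mass outside $\mathcal B$. By symmetry and Eq. **S1**, $\mathbf P(\gamma^\top\tilde X\ge\|\gamma\|/2)\ge c_0/2$. Half-spaces in $\mathbb R^{p-1}$ have Vapnik–Chervonenkis dimension $p$, and $M/p\to\infty$. With probability tending to one, the corresponding sample fraction is thus at least $c_0/4$ for every $\gamma$. Then $g_M(\gamma)\ge ce^{\|\gamma\|/2}$, and
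$$\nu(\mathcal B^c)\le e^{Cp}\int_{\|\gamma\|>p^2}e^{-a\|\gamma\|/2}d\gamma\to0.$$

Hence $\pi_M$ is proper with probability tending to one, and the total variation distance between the two $\gamma$-marginals tends to zero. Given $\gamma$, the two conditional laws of $\beta_1$ are translates of one fixed density, with shifts differing by $\log W$. Since $\log W\to0$ in probability, continuity of translation in $L^1$ gives $d_{TV}\to0$. □
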